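# Order-Value Optimization: A Short Convergence Proof for the Primal Cauchy Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Dunder and Martínez proved that every limit point of their primal Cauchy method for Order-Value Optimization is $\varepsilon$-optimal. We give a short proof of this theorem for continuously differentiable functions on a closed convex set. The original hypotheses of bounded and Lipschitz-continuous gradients are not needed. The proof uses one counting observation about order values and one inequality, which holds whenever the line search rejects a step. Under the original hypotheses, the same inequality also gives an explicit lower bound for the steplength.

**Key words:** Order-Value Optimization, Cauchy method, line search, global convergence.

## 1 Introduction

Let $f_1,\ldots,f_m$ be real functions on $\Omega\subset\mathbb{R}^n$ and fix $p\in\{1,\ldots,m\}$. The Order-Value function $f$ assigns to $x$ the $p$-th smallest of the numbers $f_1(x),\ldots,f_m(x)$, counted with multiplicity. The Order-Value Optimization (OVO) problem is

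$$\text{Minimize } f(x)\quad \text{s.t.}\quad x\in\Omega. \tag{1}$$

The case $p=m$ is the Minimax problem. Taking $p<m$ discards the $m-p$ worst scenarios of a decision problem, or the $m-p$ largest errors of a fitted model.

Andreani, Dunder and Martínez [2] introduced (1) together with a method of steepest descent type. Their main result [2, Theorem 2.4] says that the limit points of the method satisfy a necessary condition called $\varepsilon$-optimality. The difficulty is that the functions $f_j$ change order along a step. Most of the proof in [2] is devoted to following the $p$-th position through these changes.

We show that this can be avoided. It is enough to find one function that is at or below the order value when the step begins, and at or above it when the step ends. Such a function always exists. If a short step is rejected, this function must be nearly active. But the search direction decreases all the nearly active functions, and this gives a contradiction.

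Section 2 states the algorithm and proves the convergence theorem, assuming only that $\Omega$ is closed and convex and that the $f_j$ are continuously differentiable. Section 3, which is not needed for convergence, recovers the steplength estimate of [2] under the hypotheses of that paper. Section 4 contains conclusions and the comparison with earlier work.

## 2 The algorithm

Throughout, $\Omega$ is closed and convex, and each $f_j$ is continuously differentiable on an open set containing $\Omega$. We write $g_j=\nabla f_j$ and $\|\cdot\|=\|\cdot\|_\infty$. For $\varepsilon\ge0$ and $x\in\Omega$, the set of nearly active indices is

$$I_\varepsilon(x)=\{j\in\{1,\ldots,m\} \mid |f_j(x)-f(x)|\le\varepsilon\}.$$

It is never empty.

**Definition.** A point $x\in\Omega$ is *$\varepsilon$-optimal* if no $z\in\Omega$ satisfies $g_j(x)^T(z-x)<0$ for all $j\in I_\varepsilon(x)$.

The definition above and the method below are those of [2].

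**Algorithm 2.1**

The data are $x_0\in\Omega$, $\varepsilon>0$, $\Delta>0$, $\theta\in(0,1)$, $\eta\in(0,1]$ and $0<\sigma_{min}<\sigma_{max}<1$. Iteration $k$ has two steps.

**Step 1.** (Direction) Put

$$M_k(d)=\max_{j\in I_\varepsilon(x_k)}g_j(x_k)^Td,\qquad B_k=\{d\mid x_k+d\in\Omega,\ \|d\|\le\Delta\}.$$

Take any $d_k\in B_k$ with

$$M_k(d_k)\le\eta\min_{d\in B_k}M_k(d). \tag{2}$$

Stop if $M_k(d_k)=0$.

**Step 2.** (Line search) Starting from $\alpha=1$, replace $\alpha$ by any number in $[\sigma_{min}\alpha,\sigma_{max}\alpha]$ until

$$f(x_k+\alpha d_k)\le f(x_k)+\theta\alpha M_k(d_k). \tag{3}$$

Call the accepted value $\alpha_k$ and put $x_{k+1}=x_k+\alpha_kd_k$.

Since $B_k$ is compact and contains $0$, the minimum in (2) is attained and is nonpositive. Thus $d_k$ exists and $M_k(d_k)\le0$. All trial points lie in $\Omega$ by convexity.

The first lemma contains everything we need about the ordering of the functions.

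**Lemma 2.1.** *For all $x,y\in\Omega$ there is an index $j$ such that*

$$f_j(x)\le f(x)\quad\text{and}\quad f(y)\le f_j(y).$$

*In particular, $f$ is continuous.*

*Proof.* At least $p$ indices satisfy the first inequality and at least $m-p+1$ satisfy the second, so some index satisfies both. For this index, $f(y)-f(x)\le f_j(y)-f_j(x)$. Exchanging $x$ and $y$, we get $|f(y)-f(x)|\le\max_i|f_i(y)-f_i(x)|$. $\square$

Next we show that, near a point that is not $\varepsilon$-optimal, the direction is uniformly good and all short steps are accepted.

**Lemma 2.2.** *Suppose that $x_*\in\Omega$ is not $\varepsilon$-optimal. Then there are $r,\gamma>0$ and $\bar\alpha\in(0,1]$ such that, whenever $\|x_k-x_*\|\le r$, we have $M_k(d_k)\le-\eta\gamma$ and (3) holds for all $\alpha\in(0,\bar\alpha]$.*

*Proof.* There are $z\in\Omega$ and $\gamma>0$ with $g_j(x_*)^T(z-x_*)<-\gamma$ for all $j\in I_\varepsilon(x_*)$. Moving $z$ towards $x_*$ and reducing $\gamma$, we may assume that $\|z-x_*\|<\Delta$. These inequalities are strict, and so is the condition $|f_j(x_*)-f(x_*)|>\varepsilon$ for $j\notin I_\varepsilon(x_*)$. By continuity they persist near $x_*$. Hence, if $r$ is small and $\|x_k-x_*\|\le r$, then $I_\varepsilon(x_k)\subset I_\varepsilon(x_*)$, $z-x_k\in B_k$ and $M_k(z-x_k)<-\gamma$. By (2),

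$$M_k(d_k)\le-\eta\gamma. \tag{4}$$

By continuity of the gradients, we can reduce $r$ and choose $C>0$ so that

$$|g_j(u)^Td|\le C,\qquad (g_j(u)-g_j(v))^Td\le(1-\theta)\eta\gamma \tag{5}$$

for all $j$, all $\|d\|\le\Delta$ and all $u,v\in\Omega$ within distance $2r$ of $x_*$. Put $\bar\alpha=\min\{1,\,r/\Delta,\,\varepsilon/(2C)\}$.

Suppose that (3) fails for some $\alpha\in(0,\bar\alpha]$. Let $j$ be given by Lemma 2.1 for $x=x_k$ and $y=x_k+\alpha d_k$. Then $f(x_k)<f(y)-\theta\alpha M_k(d_k)$ and $f(y)\le f_j(y)$, so

$$0\le f(x_k)-f_j(x_k)<f_j(y)-f_j(x_k)-\theta\alpha M_k(d_k). \tag{6}$$

By the mean value theorem, the right-hand side equals $\alpha\,[g_j(\xi)^Td_k-\theta M_k(d_k)]$ for some $\xi\in[x_k,y]$, and $\|\xi-x_*\|\le2r$. By (5), this quantity is at most $2C\alpha\le\varepsilon$. So (6) shows that $j\in I_\varepsilon(x_k)$, and therefore $g_j(x_k)^Td_k\le M_k(d_k)$. Now (5) and (4) give

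$$g_j(\xi)^Td_k-\theta M_k(d_k)\le(1-\theta)\eta\gamma+(1-\theta)M_k(d_k)\le0.$$

This contradicts (6), whose right-hand side is positive. $\square$

We can now prove the main result. Its two parts are the well-definedness of the method and Theorem 2.4 of [2].

**Theorem 2.1.** *Let $\Omega$ be closed and convex, and let $f_1,\ldots,f_m$ be continuously differentiable on an open set containing $\Omega$. Then:*

*(a) Algorithm 2.1 stops at $x_k$ exactly when $x_k$ is $\varepsilon$-optimal. Otherwise, Step 2 ends after finitely many trials.*

*(b) Every limit point of a sequence generated by Algorithm 2.1 is $\varepsilon$-optimal.*

*Proof.* If $x_k$ is $\varepsilon$-optimal, then $M_k\ge0$ on $B_k$, so $M_k(d_k)=0$. Otherwise, Lemma 2.2 with $x_*=x_k$ shows that $M_k(d_k)<0$ and that all small steps are accepted. Since $\sigma_{max}<1$, this proves (a).

Let $x_*$ be a limit point of an infinite sequence $\{x_k\}$. It belongs to $\Omega$. The values $f(x_k)$ decrease and $f$ is continuous, so $f(x_k)\to f(x_*)$. Suppose that $x_*$ is not $\varepsilon$-optimal, and take $r,\gamma,\bar\alpha$ from Lemma 2.2. For the infinitely many $k$ with $\|x_k-x_*\|\le r$, only steps larger than $\bar\alpha$ can be rejected, so $\alpha_k\ge\sigma_{min}\bar\alpha$. For these $k$, (3) gives

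$$f(x_k)-f(x_{k+1})\ge\theta\sigma_{min}\bar\alpha\eta\gamma>0.$$

This is impossible, because $\{f(x_k)\}$ converges. $\square$

**Remark.** The necessity of $\varepsilon$-optimality [2, Theorem 2.2] also follows. If $\varepsilon>0$ and $x_*$ is not $\varepsilon$-optimal, Lemma 2.2 with $x_0=x_*$ gives arbitrarily short feasible steps that decrease $f$. So $x_*$ is not a local minimizer. The case $\varepsilon=0$ reduces to this one, since $I_0(x_*)=I_\varepsilon(x_*)$ for small $\varepsilon>0$.

## 3 Bounding the steplength

In this section only, we also assume that there are $c,L>0$ such that, for all $x,y\in\Omega$ and all $j$,

$$|f_j(y)-f_j(x)|\le c\|y-x\|,\qquad f_j(y)\le f_j(x)+g_j(x)^T(y-x)+\frac L2\|y-x\|^2. \tag{7}$$

These are the two inequalities used in [2]. They hold, with suitable constants, when the gradients are bounded and Lipschitz-continuous on $\Omega$. With them, (6) becomes an explicit estimate.

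**Theorem 3.1.** *Assume (7). If Algorithm 2.1 does not stop at $x_k$ and $\gamma_k=-M_k(d_k)$, then*

$$\alpha_k\ge\min\left\{1,\ \frac{2\sigma_{min}(1-\theta)\gamma_k}{L\Delta^2},\ \frac{\sigma_{min}\,\varepsilon}{(1+\theta)c\Delta}\right\}. \tag{8}$$

*Proof.* If $\alpha_k<1$, the last rejected step $\alpha$ satisfies $\alpha_k\ge\sigma_{min}\alpha$. The derivation of (6) used only Lemma 2.1 and the failure of (3). So (6) holds for this $\alpha$, with $y=x_k+\alpha d_k$ and some index $j$.

If $j\in I_\varepsilon(x_k)$, then (6) and the second inequality in (7) give

$$0<-(1-\theta)\alpha\gamma_k+\frac{L\alpha^2\Delta^2}{2},$$

so $\alpha>2(1-\theta)\gamma_k/(L\Delta^2)$.

If $j\notin I_\varepsilon(x_k)$, then (6) and the first inequality in (7) give $\varepsilon<\alpha c\Delta+\theta\alpha\gamma_k$. The first inequality in (7) also bounds each directional derivative $g_i(x_k)^Td_k$ by $c\Delta$ in absolute value. Hence $\gamma_k\le c\Delta$ and $\alpha>\varepsilon/((1+\theta)c\Delta)$. $\square$

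The bound in [2, Theorem 2.3] has $3$ in place of $1+\theta$ and omits the term $1$. That term is necessary: $\alpha_k\le1$ always, whereas the other two terms can both be large. An example is $\Omega=\mathbb{R}$, $m=1$, $f_1(x)=x$ and $c=\Delta=1$, with $L$ small and $\varepsilon$ large.

## 4 Conclusions

The convergence of the primal Cauchy method follows from a count of indices and inequality (6). That inequality is used twice: its right-hand side is small, which makes the index nearly active, and it is positive, which a nearly active index does not allow.

The proof in [2] needs a subsequence argument for the continuity of $f$ and a lemma on sorted lists. It then confines the order value to an $\varepsilon/3$-band and shows that its rank inside $I_\varepsilon(x_k)$ is preserved along the step. It finishes with a lemma proving $M_k(d_k)\to0$ and another subsequence argument. Here, Lemma 2.1 replaces all the work on orderings. Since Lemma 2.2 is local, it gives well-definedness and convergence together, without global hypotheses on the gradients.

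Several ingredients are known. The comparison direction $z-x_k$ and the stability of $I_\varepsilon$ under limits come from the proof of Theorem 2.4 in [2]. The count in Lemma 2.1 is the diagonal case of the subspace intersection argument behind the Courant–Fischer theorem and Weyl's inequalities [8], and the resulting Lipschitz property of order statistics is classical. The test (3) goes back to Armijo [5], and examining a rejected step with the mean value theorem is standard in smooth optimization [6]. Nearly active sets are a traditional tool for Minimax problems [7]. Deducing convergence from a uniform decrease near each nonstationary point is the scheme of Polak [10]. Our contribution is to apply the count to the two endpoints of a rejected step, which removes the need to follow ranks.

Other work on OVO includes a smooth reformulation [3], quasi-Newton methods [4], a generalized problem [9] and a regularized method with complexity bounds [1]. We know of no shorter proof of Theorem 2.1. However, we did not have access to the full texts of those four papers, and the detailed comparison above is with [2] only.
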